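\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\flex}{\operatorname{flex}}
\newcommand{\dist}{\operatorname{dist}_\infty}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb T}}
\newcommand{\rd}[1]{\lfloor #1\rceil}

\title{A near-optimal approximation scheme for integer programming with resource augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an integer program with $m$ constraints, bounded variables, and coefficients of absolute value at most $\Delta$. Brinkop, Chen, Chen, Jansen and Zhang showed how to find an integer point that respects the bounds, costs no more than the optimum, and misses each constraint by at most $\varepsilon\Delta$. Their running time is $2^{(m/\varepsilon)^{O(m)}}\poly(|I|)$.

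We achieve the same guarantee in deterministic time $2^{O_\eta(m\log^2(2m))}(1/\varepsilon)^{(1+\eta)m}\poly(|I|)$, for any fixed $\eta>0$. For fixed $m$, the dependence on $1/\varepsilon$ thus falls from exponential to polynomial. For fixed $\varepsilon$, the dependence on $m$ falls from doubly exponential to $2^{O(m\log^2m)}$. The exponent of $1/\varepsilon$ cannot be lowered to $(1-\eta)m$ under the Strong Exponential Time Hypothesis, and the dependence on $m$ cannot be lowered to $2^{o(m\log m)}$ under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

We study integer programs (IPs) of the form
\begin{equation}\label{eq:IP}
\min\{wx:\ Hx=b,\ \ell\le x\le u,\ x\in\Z^n\},
\end{equation}
where $H\in\Q^{m\times n}$, $b\in\Q^m$, and $w,\ell,u$ are integer vectors. We write $\Delta$ for the largest absolute value of an entry of $H$, $|I|$ for the binary length of the input, and $\OPT$ for the optimal value ($+\infty$ if the program is infeasible).

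Two classical restrictions make \eqref{eq:IP} tractable. If $n$ is fixed, it is solvable in polynomial time~\cite{Len,Kan}. If $m$ is fixed and $H$ is integral, it is solvable in pseudo-polynomial time~\cite{Pap}. In the second setting the parameter dependence $(m\Delta)^{O(m^2)}$ of Eisenbrand and Weismantel~\cite{EW} stood until 2026, when Chen, Mao and Zhang~\cite{CMZ1,CMZ2} made the exponent of $\Delta$ linear in $m$. Jansen and Schumacher~\cite{JS} then reached time $2^{O_\eta(m\log^2m)}\Delta^{(1+\eta)m}\poly(|I|)$.

An exact algorithm cannot avoid a dependence on $\Delta$ unless $\mathrm P=\mathrm{NP}$. Brinkop et al.~\cite{BCCJZ} removed it by \emph{resource augmentation}. They allow an error of $\varepsilon\Delta$ in each constraint, and find a solution of cost at most $\OPT$ in time $2^{(m/\varepsilon)^{O(m)}}\poly(|I|)$ \cite[Theorem~1]{BCCJZ}. To our knowledge this is the best published bound for the problem. It is exponential in $1/\varepsilon$ already for one constraint.

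One cannot simply round $H$ and call an exact algorithm, because no proximity bound in terms of $m$ and $\varepsilon$ holds. For example, minimize $x_2$ subject to $x_1-(1-\frac1{2t})x_2=\frac12$ and $0\le x_1,x_2\le t$. The LP optimum is $(\frac12,0)$ and $(t,t)$ is feasible, but every integer point with error at most $\frac14$ has $x_2\ge t/2$. Over such distances, arbitrarily small changes of $H$ matter.

\subsection{Our contribution}

We show that $1/\varepsilon$ can nevertheless take the place of $\Delta$ in the running time of~\cite{JS}.

\begin{theorem}\label{thm:main}
Fix $\eta>0$. There is a deterministic algorithm that, given IP~\eqref{eq:IP} and a rational $\varepsilon\in(0,1]$, runs in time
\[
2^{O_\eta(m\log^2(2m))}\cdot(1/\varepsilon)^{(1+\eta)m}\cdot\poly(|I|)
\]
and either correctly reports infeasibility or returns $\tilde x\in\Z^n$ with
\[
\ell\le\tilde x\le u,\qquad \|H\tilde x-b\|_\infty\le\varepsilon\Delta,\qquad w\tilde x\le\OPT .
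\]
More generally, $Hx=b$ may be replaced by $Hx\in\K$, for a polyhedron $\K\subseteq\R^m$ given by any number of rational inequalities. The error guarantee is then $\dist(H\tilde x,\K)\le\varepsilon\Delta$.
\end{theorem}

The polynomial has absolute degree. Coefficients may have either sign, and the bounds and costs are encoded in binary. For fixed $m$ the scheme is fully polynomial.

For integral $H$ and $b$, the choice $\varepsilon=1/(2\Delta)$ solves \eqref{eq:IP} exactly, so Theorem~\ref{thm:main} contains the bound of~\cite{JS} for linear objectives. It also applies to $m$-dimensional knapsack with multiplicities. Discard the items that do not fit and scale the capacities to~$1$; the algorithm then finds a packing of at least optimal profit within capacities $1+\varepsilon$.

Known lower bounds for exact problems leave little room for improvement.

\begin{theorem}\label{thm:lower}
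Consider algorithms with the output guarantee of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Under the Strong Exponential Time Hypothesis (SETH), for any fixed $m\ge1$ and $\eta\in(0,1)$, none runs in time $(1/\varepsilon)^{(1-\eta)m}\poly(|I|)$.
\item[(ii)] Under the Exponential Time Hypothesis (ETH), none runs in time $2^{o(m\log m)}\poly(|I|)$, even for $\varepsilon=1/2$.
\end{enumerate}
\end{theorem}

\subsection{Technical overview}

Write $H=\delta G+E$, with $G$ integral and $E$ small. We let $\delta G$ stand in for $H$ only on vectors of small $\ell_1$-norm. Long displacements are left to mixed IPs with $O(m)$ integer variables, which use $H$ itself.

The algorithm explores a search tree. Fix an unknown solution $z$. At each node some variables are \emph{frozen}: there $z$ is close to a known reference, and a dynamic programming table covers the possibilities. The other variables form the \emph{pool}, and their columns have integer coordinates $C$ in dimension $O(m)$. The value of $C$ on $z$ may have exponentially many candidates, so the table records it only modulo a small integer $Q$. This is enough, because the average of $Q$ integer vectors that are congruent modulo $Q$ is integral.

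We therefore look for fractional solutions in the recorded residue classes and average them. If they disagree enough, their average stays away from the bounds in many coordinates, and we can round it without raising the cost. Otherwise all these solutions nearly agree with $z$ on certain variables, which can eventually be frozen.

To bound the work, we enclose the table in an ellipsoid and follow its volume $V$. At a root, $V$ is about $\varepsilon^{-m}$. Branching essentially divides this volume among the children. Freezing enlarges it, but at a well-chosen scale the enlargement is only a small power of the drop in the largest subdeterminant of $C$.

\subsubsection{Comparison with the closest earlier work}

Solving a mixed IP and rounding a vertex is also the plan of~\cite{BCCJZ}. That mixed IP has $(m/\varepsilon)^{O(m)}$ integer variables, one for each cell of a grid, which causes the doubly exponential time.

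The outline of our recursion is due to Chen, Mao and Zhang~\cite{CMZ1,CMZ2}; see also~\cite{CLMZ}. We take from them the alternative between rounding an interior point and moving variables into a table, the repair by a reserve of variables with small reduced cost, the passage to sublattices and extra coordinates, and a normalized volume as the measure of progress. We know~\cite{JS} through the account in~\cite{CLMZ}. Our choice of scale may have a counterpart there, and we claim nothing new for the exact problem. Fixing a residue class so that averages stay integral is an idea used by Dadush, Eisenbrand and Rothvoss~\cite{DER} for IPs with few variables.

The optimization algorithms of~\cite{CMZ2,CLMZ} begin with a proximity bound, and work with exact targets and exact relations among the columns. None of these is available here. Our contribution is a recursion on residue classes that needs no proximity, together with a rounding procedure that controls the residue $E$. The proof does not use any theorem of these papers.

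\subsection{Related work}

Jansen and Rohwedder~\cite{JR} gave algorithms and lower bounds for IPs with few constraints and no upper bounds. Dhar, Randolph and W\k{e}grzycki~\cite{DRW} study exact IPs with an integer matrix and a polyhedral condition on the image. For multidimensional knapsack with binary variables, rounding and dynamic programming give resource augmentation in time $(n/\varepsilon)^{O(m)}$; see, e.g.,~\cite{KSS}. Additive approximation schemes for scheduling were recently obtained by Jansen, Ohnesorge and Schumacher~\cite{JOS}.

\subsection{Preliminaries}

\noindent\textbf{Notations.}
Linear functionals such as $w$ and $\xi$ are row vectors. An index set as a subscript selects columns or coordinates. Absolute values and inequalities of vectors are taken coordinatewise, and logarithms are binary. We write $\rd t$ for an integer nearest to $t$, and $\tn t=|t-\rd t|$. For a positive definite matrix $N$, let $\|v\|_N=(v^\top Nv)^{1/2}$ and $\|\xi\|_N^*=(\xi N^{-1}\xi^\top)^{1/2}$. The \emph{box} is $[\ell,u]$, or its projection to the coordinates at hand. The \emph{slack} of a point $x$ in the box is the vector $s(x)$ with $s_j(x)=\min\{x_j-\ell_j,u_j-x_j\}$. Each $s_j$ is concave.

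\begin{proposition}[\cite{Len,Kan}]\label{prop:mip}
A mixed integer linear program with $d$ integer variables can be solved in $d^{O(d)}$ times a polynomial in its encoding length.
\end{proposition}

\begin{lemma}\label{lem:count}
Let $\Lambda$ be a Euclidean lattice of rank $r$ that contains $r$ independent vectors of length at most $1$. A subset of $\Lambda$ of diameter at most $t$ has at most $(2t+r)^r/\operatorname{covol}(\Lambda)$ elements.
\end{lemma}
\begin{proof}
The covering radius is at most $r/2$. So the Voronoi cells of the subset lie in a ball of radius $t+r/2$.
\end{proof}

A family in a finite abelian group $\Gamma$ is \emph{dissociated} if no nontrivial $\{0,\pm1\}$-combination of it is zero. Its subset sums are then distinct, so it has at most $\log|\Gamma|$ members. If $S$ is a maximal dissociated subfamily of $X$, every member of $X$ is a $\{0,\pm1\}$-combination of $S$. A greedy scan that tabulates these combinations finds such an $S$ with $O(|X|+|\Gamma|\log|\Gamma|)$ group operations. A \emph{character} is a homomorphism $\xi:\Gamma\to\R/\Z$. The next lemma combines standard arguments of Bogolyubov and Chang; see~\cite{TV}.

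\begin{lemma}\label{lem:word}
Let $T,K$ be positive integers with $|\Gamma|<2^T$, and let $X\subseteq\Gamma$ and $v\in\Gamma$. Suppose that every character with $\tn{\xi v}>1/4$ has $\tn{\xi x}>1/K$ for some $x\in X$. Then $v$ is a sum of at most $T^3K$ elements of $\pm X$, repetitions allowed.
\end{lemma}
\begin{proof}
Let $S\subseteq X$ be maximal dissociated, so $|S|<T$. Put $L=TK$ and $Y=\sum_{x\in S}\sum_{i=1}^T(t_{x,i}-t'_{x,i})x$, with all $t_{x,i},t'_{x,i}$ independent and uniform in $\{0,\dots,L-1\}$. Fourier inversion gives
\[
|\Gamma|\Pr[Y=v]=\sum_\xi p(\xi)\cos(2\pi\,\xi v),\qquad
p(\xi)=\prod_{x\in S}\Big|\frac1L\sum_{t=0}^{L-1}\exp(2\pi\mathrm i\,t\,\xi x)\Big|^{2T}.
\]
The trivial character contributes $1$, and all terms with $\tn{\xi v}\le1/4$ are nonnegative. For any other $\xi$, some $x\in S$ has $\tn{\xi x}>1/L$, so $p(\xi)\le(2L\tn{\xi x})^{-2T}\le4^{-T}$. Hence $\Pr[Y=v]>0$.
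\end{proof}

For an integer matrix $C$, let $\Lambda(C)$ be the lattice generated by its columns. Define
\[
\Psi(C)=\max\{[\Lambda(C):\Lambda(C_J)]:\ J\text{ indexes a basis of the column space}\}\ \ge1 .
\]
Applying an injective linear map to the columns does not change $\Psi$. If $\Lambda(C)=\Z^d$, then $\Psi(C)=\max_J|\det C_J|$.

\begin{lemma}\label{lem:psi}
Let $C\in\Z^{d\times P}$ with $\Lambda(C)=\Z^d$. Let $P'\subseteq P$, let $C_{P'}$ have rank $d-r$, and let $\iota$ be the index of $\Lambda(C_{P'})$ in $\bar\Lambda=\Z^d\cap\operatorname{span}\Lambda(C_{P'})$.
\begin{enumerate}
\item[(a)] Some basis $J'\subseteq P$ with $|J'\setminus P'|=r$ satisfies $\iota\,\Psi(C_{P'})\le|\det C_{J'}|\le\Psi(C)$.
\item[(b)] Suppose an integer row lies outside the row space of $C_{P'}$, but within $\ell_\infty$-distance $\gamma$ of it. Appending it to $C_{P'}$ gives a matrix with $\Psi\le(d+1)\gamma\,\Psi(C)$.
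\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $J_0$ attain $\Psi(C_{P'})$, and extend it to a basis $J'$. Then $\bar\Lambda\cap\Lambda(C_{J'})=\Lambda(C_{J_0})$. So $\bar\Lambda/\Lambda(C_{J_0})$, which has order $\iota\Psi(C_{P'})$, embeds in $\Z^d/\Lambda(C_{J'})$.

(b) Write $C_{P'}$ in a basis of its own lattice. Then $\Psi$ of the extended matrix is at most its largest full minor in absolute value. Row operations make the new row at most $\gamma$ in absolute value. Expand along this row and use (a).
\end{proof}

\section{Approximation algorithm for IPs with few constraints -- Proof of Theorem~\ref{thm:main}}

We treat the general constraint $Hx\in\K$. The case $H=0$ is trivial, so we scale to $\Delta=1$. We may assume that $\ell\le u$ and that $1/\varepsilon$ is a power of two.

It suffices to solve the following problem for an integer $\theta$. We must either fail or output an integer point $\tilde x$ of the box with $\dist(H\tilde x,\K)\le\varepsilon$ and $w\tilde x\le\theta$. Failure is forbidden if some integer point $z$ of the box has $Hz\in\K$ and $wz\le\theta$. Indeed, failure for the maximum of $w$ over the box proves infeasibility. Otherwise bisection finds a $\theta$ with success at $\theta$ and failure at $\theta-1$, and then $\theta\le\OPT$. From now on fix $\theta$, and fix $z$ if it exists.

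\paragraph*{Parameters.}
Let $k\ge4$ be an integer constant, to be chosen from $\eta$ at the end. Define $M$ by
\[
\log M=\lceil k^{-1}\log(1/\varepsilon)\rceil+c_k\lceil\log 2m\rceil^2 ,
\]
and let $T$ be the least power of two with $T\ge2^{10}km\log M$. Put
\[
\begin{gathered}
D=5km,\qquad Q=4T,\qquad \kappa=T^k,\qquad R=\kappa T^{10},\qquad h=k\log T,\\
\beta=2T^6M,\qquad \rho_0=T^9M,\qquad U=\rho_0R^{h+1},\qquad \delta=\varepsilon/M^2 .
\end{gathered}
\]
We have $\log(RU/M)=O(k^2\log^2T)=O_k(\log^2(2m)+(\log\log M)^2)$. So a large enough integer $c_k$, depending only on $k$, ensures $(RU/M)^k\le M$. In particular,
\begin{equation}\label{eq:par}
(5T)^D\le(U/M)^D\le M^{5m},\qquad RU\le M^{5/4},\qquad \delta RU\le\varepsilon/100 .
\end{equation}

Add $m$ variables fixed to zero, whose columns are $\delta$ times the unit vectors. Let $G=\rd{H/\delta}$ entrywise and $E=H-\delta G$. Then $\Lambda(G)=\Z^m$, and
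\begin{equation}\label{eq:E}
\|Ev\|_\infty\le\delta\|v\|_1\quad\text{for all }v .
\end{equation}

\subsection{General mechanisms: states, freezing and rounding}

A \emph{state} consists of:
\begin{itemize}
\item a pool $P\subseteq\{1,\dots,n\}$ with complement $\bar P$, and a matrix $C\in\Z^{d\times P}$ with columns $c_j$, where $d\le D+1$;
\item a positive definite rational $d\times d$ matrix $N$, with \emph{volume} $V=(\det N)^{-1/2}$;
\item a nonempty set $\A\subset\Z^d$ of \emph{keys}, and for each key $a$ a point $f(a)\in\Z^{\bar P}$ of the box;
\item a \emph{reference} $y\in\Z^n$ in the box, \emph{weights} $\omega_j\ge0$ for $j\in P$, and a counter $\tau\in\{1,\dots,T\}$.
\end{itemize}
We allow $d=0$, with empty determinants equal to $1$. Every state must satisfy the following invariants.
\begin{enumerate}
\item[(I1)] For some matrix $\Pi$ we have $G_P=\Pi C$, and $\Pi a+G_{\bar P}f(a)$ is the same for all keys $a$. Moreover, $\|f(a)-y_{\bar P}\|_1\le\tau U$.
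\item[(I2)] In the norm $\|\cdot\|_N$, the set $\A$ has diameter at most $2\tau$, and the integer vectors of length at most $1$ span $\R^d$.
\item[(I3)] For $j\in P$, we have $\|c_j\|_N\le1$ and $\|c_j\|_N\le\tau\max\{\omega_j,1/U\}$.
\end{enumerate}
By Lemma~\ref{lem:count}, $|\A|\le(5T)^dV\le M^{O(m)}V$. Here and below, the constant in $M^{O(m)}$ does not depend on $k$. A state is \emph{good} if it is consistent with $z$ in the following sense.
\begin{enumerate}
\item[(G1)] Some key $a$ has $Cz_P\in a+Q\Z^d$, $G_{\bar P}f(a)=G_{\bar P}z_{\bar P}$ and $w_{\bar P}f(a)\le w_{\bar P}z_{\bar P}$.
\item[(G2)] $\|z_{\bar P}-y_{\bar P}\|_1\le\tau U$ and $\sum_{j\in P}\omega_j|z_j-y_j|\le\tau\kappa T^4$.
\end{enumerate}
All five conditions survive if $N$ is replaced by a positive definite $N'\preceq N$.

\begin{lemma}[Freezing]\label{lem:freeze}
Given a state with $\tau<T$ and a set $F\subseteq P$, we can compute in time $M^{O(m)}V\poly(|I|)$ a state with pool $P\setminus F$, matrix $C_{P\setminus F}$, counter $\tau+1$, and the same $N$, reference and weights. It is good if the given state is good and
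\begin{equation}\label{eq:safe}
\sum_{j\in F}\big(\|c_j\|_N+1/U\big)\,|z_j-y_j|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $t_j=\lfloor U\|c_j\|_N\rfloor+1$. Call a point $x\in\Z^F$ of the box admissible if $\sum_{j\in F}t_j|x_j-y_j|\le U$. Such a point has $\|x-y_F\|_1\le U$ and $\|C_F(x-y_F)\|_N\le1$. Each old key $a$ and each admissible $x$ offer the assignment $(f(a),x)$ to the new key $a-C_Fx$. Every new key keeps its cheapest offer. All offers give the same value in the first part of (I1), and the diameter grows by at most $2$. So the invariants hold.

Under \eqref{eq:safe}, $z_F$ is admissible, which gives (G2). Let $a$ be as in (G1). The assignment kept at $a-C_Fz_F$ costs no more than the offer $(f(a),z_F)$, and it has the same image under $G$ by (I1). This gives (G1).

To compute the table, process $F$ one variable at a time. Keep the cheapest partial assignment for each key and each value in $\{0,\dots,U\}$ of the partial sum $\sum t_j|x_j-y_j|$. At each stage the keys have diameter at most $2T$, so there are at most $(5T)^dV$ of them.
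\end{proof}

A \emph{node} is a state with $\Lambda(C)=\Z^d$. At a node, (I3) and Hadamard's inequality give
\begin{equation}\label{eq:VPsi}
V\ge\Psi(C)\ge1 .
\end{equation}

\begin{lemma}[Rebasing]\label{lem:rebase}
Given a state in which $C$ has rank $d-r$, we can compute in time $M^{O(m)}V\poly(|I|)$ a list of nodes of dimension $d-r$, with the same pool, counter and $\Psi$, whose volumes sum to at most $(5T)^rV$. If the state is good, so is one of the nodes.
\end{lemma}
\begin{proof}
Let the columns of $L$ be a basis of $\Lambda=\Lambda(C)$. Write $C=LC'$, and put $N'=L^\top NL$, with volume $V'$. For each coset of $\Lambda$ in $\Z^d$ fix a representative $\nu$, and form a node with matrices $C',N'$ as follows. Each old key $a$ with $a+Q\nu\in\Lambda$ gives the key $a'$ defined by $La'=a+Q\nu$, with assignment $f(a)$. Cosets that receive no key are omitted. The invariants hold with $\Pi L$ in place of $\Pi$, since $L$ is an isometry.

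Suppose $Cz_P=a+Q\mu$ as in (G1), and let $\nu$ represent $\mu+\Lambda$. Then $a+Q\nu=Cz_P-Q(\mu-\nu)$ lies in $\Lambda$, and $C'z_P\in a'+Q\Z^{d-r}$. So that node is good.

To count the nodes, let $\iota$ be the index of $\Lambda$ in $\Z^d\cap\operatorname{span}\Lambda$. Project $N$-orthogonally onto the orthogonal complement of $\Lambda$. The covolumes of $\Z^d$ and $\Lambda$ are $1/V$ and $1/V'$, so the image of $\Z^d$ has covolume $\iota V'/V$. By Lemma~\ref{lem:count}, the image of $\A$ has at most $(5T)^rV/(\iota V')$ points. If $a+Q\nu\in\Lambda$, the image of $a$ determines the image of $\nu$, which leaves $\iota$ cosets. Hence there are at most $(5T)^rV/V'$ nodes.

Each key is used by at most $Q^d$ cosets, and these can be listed from a Smith normal form.
\end{proof}

At every node we fix a basis $J\subseteq P$ with
\begin{equation}\label{eq:J}
\|C_J^{-1}c_j\|_\infty\le1\quad\text{for all }j\in P .
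\end{equation}
It is found by exchanges that increase $|\det C_J|$. By \eqref{eq:VPsi}, there are at most $V$ exchanges.

Call a node \emph{light} if $\|c_j\|_N\le1/\rho_0$ for all $j\in P$. For a light node let $\Gamma=\Z^d/\rho_0C_J\Z^d$. Hadamard's inequality gives $|\Gamma|=\rho_0^d|\det C_J|\le V$. We represent the characters of $\Gamma$ by rational row vectors $\xi$. Call $\xi$ \emph{major} if the row $\xi C-\rd{\xi C}$ lies in the row space of $C$ and has entries of absolute value at most $T^{-2}$. Otherwise call it \emph{minor}. Since $\Lambda(C)=\Z^d$, a character is major exactly when it has a representative $\xi'$ with $\|\xi'C\|_\infty\le T^{-2}$. Define
\[
F_\xi=\{j\in P:\tn{\xi c_j}>1/M\},\qquad F^+_\xi=\{j\in P:\tn{\xi c_j}>1/(TM)\}.
\]

In the next lemma and its proof, $w,E,\ell,u$ are restricted to the pool.

\begin{lemma}[Rounding]\label{lem:round}
Consider a light node with $V<2^T$. Let $x\in\Q^P$ be a point of the box with $Cx\in\Z^d$. Let $q\in\Q^P$ satisfy $0\le q\le s(x)/4$ and $\|q\|_1\le RU$. Assume that
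\begin{enumerate}
\item[(R1)] for each $j\in P$ there is a vector $e$ with $|e|\le q$ and $Ce=\beta c_j$;
\item[(R2)] $\sum_{j\in F_\xi^+}s_j(x)\ge10\beta$ for each minor character $\xi$.
\end{enumerate}
Then we can find an integer point $\tilde x$ of the box with $C\tilde x=Cx$, $\|E(\tilde x-x)\|_\infty\le\varepsilon/4$ and $w\tilde x\le wx$. The time is $M^{O(1)}V$ times a polynomial in the encoding length.
\end{lemma}
\begin{proof}
\emph{Making room in the cost.} Let $x^*$ minimize $w$ over the points of the box with $Cx^*=Cx$ and $\|E(x^*-x)\|_\infty\le\varepsilon/4$. LP duality gives $w=\pi C+\pi'E+\bar w$, where $x^*$ minimizes $\bar w$ over the box and $\pi'E(x^*-x)=-\frac\varepsilon4\|\pi'\|_1$. Thus
\[
g:=\bar w(x-x^*)\ \ge\ \sum_j|\bar w_j|\,s_j(x).
\]
The midpoint $x'=(x+x^*)/2$ satisfies $s(x')\ge s(x)/2$ and
\[
\bar w(x'-x)=-g/2,\qquad \pi'E(x'-x)=-\tfrac\varepsilon8\|\pi'\|_1,\qquad \|E(x'-x)\|_\infty\le\varepsilon/8 .
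\]
It therefore suffices to find an integer point $\tilde x$ of the box with
\begin{equation}\label{eq:goal}
C\tilde x=Cx,\qquad\|E(\tilde x-x')\|_\infty\le\varepsilon/8,\qquad\bar w(\tilde x-x')\le g/2 .
\end{equation}

\emph{Building a reserve.} Call $j$ cheap if $|\bar w_j|\le g/(8\beta)$. The other variables have total slack at most $8\beta$ at $x$, also when $g=0$. Form a family in $\Gamma$ with $\min\{u_j-\ell_j,2\beta\}$ copies of $c_j$ for each cheap $j$. By (R2), for every minor $\xi$ it has at least $2\beta$ copies with index in $F_\xi^+$. Remove a maximal dissociated subfamily, and repeat this $2T^5M$ times in total. This removes at most $\beta$ copies. So the remaining family $X$ still has a copy with index in $F^+_\xi$ for every minor $\xi$.

Let $\mathcal B=\{v\in\Z^d:\|C_J^{-1}v\|_\infty\le d+m\}$. If $v\in\mathcal B$ and $\xi$ is major, then $\tn{\xi v}\le d(d+m)/T^2\le1/4$. By Lemma~\ref{lem:word} with $K=TM$, every $v\in\mathcal B$ is, in $\Gamma$, a sum of at most $T^4M$ elements of $\pm X$. Let $v_1,\dots,v_t$, with $t<T$, be a subfamily of $\mathcal B$ that is maximal dissociated in $\Gamma$. Find such a sum for each of the $2t$ elements $\pm v_i$, by breadth-first search in $\Gamma$.

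These sums have at most $2T^5M$ terms in total. Give each term its own removed subfamily, and replace the term by a $\{0,\pm1\}$-combination of that subfamily. Now no copy is used twice. We obtain $2t$ vectors $\sigma\in\Z^P$, called \emph{switches}, whose images $C\sigma$ equal the elements $\pm v_i$ in $\Gamma$. The vector $\varsigma=\sum_\sigma|\sigma|$ is supported on cheap variables, and satisfies $\varsigma\le u-\ell$ and $\|\varsigma\|_1\le\beta$. Every $v\in\mathcal B$ equals, in $\Gamma$, the image of a sum of distinct switches.

\emph{Making room for the switches.} Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$. Put $\ell'=\ell+\sum_\sigma\sigma^-$ and $u'=u-\sum_\sigma\sigma^+$. Then $\ell'\le u'$, and adding any set of switches to a point of $[\ell',u']$ gives a point of $[\ell,u]$.

The box $[x'-q,x'+q]$ lies in $[\ell,u]$. Let $Z$ be its image under the coordinatewise nearest-point map onto $[\ell',u']$. The set $Z$ is a box, and the map moves coordinate $j$ by at most $\varsigma_j$. For every row vector $\zeta\in\R^d$, (R1) gives
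\[
\max_{p\in Z}\zeta Cp\ \ge\ \zeta Cx'+\sum_jq_j|\zeta c_j|-\beta\max_j|\zeta c_j|\ \ge\ \zeta Cx' .
\]
By separation, some $x''\in Z$ has $Cx''=Cx'=Cx$, and an LP finds it. It satisfies $|x''-x'|\le q+\varsigma$.

\emph{Rounding and repairing.} Take a vertex minimizing $\bar w$ over
\[
\{p\in[\ell',u']:\ Cp=Cx'',\ Ep=Ex''\}.
\]
It has at most $d+m$ fractional coordinates. Round each of them in a direction that does not increase $\bar w$, and call the result $\hat x$. The vector $Cx-C\hat x$ is integral, and lies in $\mathcal B$ by \eqref{eq:J}. Add to $\hat x$ the switches that represent it, and call the result $\tilde x$.

The vector $C_J^{-1}C(\tilde x-x)$ lies in $\rho_0\Z^d$ and has $\ell_\infty$-norm at most $d+m+\beta<\rho_0$. Hence $C\tilde x=Cx$. By \eqref{eq:par} and \eqref{eq:E},
\[
\|E(\tilde x-x')\|_\infty\le\delta(RU+2\beta+d+m)\le\varepsilon/8 .
\]
Finally, $\bar w(\tilde x-x')\le\sum_j|\bar w_j|(q_j+2\varsigma_j)\le g/4+g/4$. This proves \eqref{eq:goal}.
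\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Step 0 creates the roots of a search forest. Each node then goes through Steps 1--4 in order, and its processing ends as soon as a step produces its list of children. We show that every good node has a good child or outputs a solution. In describing the steps we assume that the node satisfies
\begin{equation}\label{eq:regular}
d\le D,\qquad\tau\le T/2,\qquad V<2^T .
\end{equation}
Lemma~\ref{lem:total} verifies this by induction. We write $\Psi$ and $\Psi'$ for the values at the node and at its children, and $r$ for the dimension lost in rebasing.

\paragraph*{Step 0: Create the roots.}
For each $a\in\{0,\dots,Q-1\}^m$ create a node with the single key $a$ and
\[
P=\{1,\dots,n\},\quad C=G,\quad N=\big(\tfrac{\delta}{2mU}\big)^2\,\mathrm{Id},\quad y=\ell,\quad\omega=0,\quad\tau=1 .
\]
The entries of $G$ are at most $2/\delta$ in absolute value, so $\|c_j\|_N\le1/U$ and the invariants hold. The root with $a\equiv Gz\pmod Q$ is good. Since $1/\varepsilon\le M^k$, the root values satisfy
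\begin{equation}\label{eq:root}
V_0\le\varepsilon^{-m}M^{4m},\qquad\Psi_0\le(2m/\delta)^m\le M^{2km}.
\end{equation}

\paragraph*{Step 1: If the node is not light, freeze the long columns.}
A light node skips this step. Otherwise define
\[
\Theta(\rho)=\det\big(\mathrm{Id}+\rho^2C_J^\top NC_J\big)^{1/2},
\]
which is nondecreasing for $\rho>0$. By \eqref{eq:J}, some column of $C_J$ has norm above $1/(d\rho_0)$, so $\Theta(\rho_0R)\ge4$. By (I3), $\Theta(U)\le(1+U^2)^{d/2}<2^T$. As $(1+1/k)^h\ge T$, some $\rho\in\{\rho_0R,\dots,\rho_0R^h\}$ therefore satisfies
\begin{equation}\label{eq:scale}
\Theta(R\rho)\le\Theta(\rho)^{1+1/k}.
\end{equation}
With this $\rho$, put
\[
\begin{gathered}
F=\{j\in P:\|c_j\|_N>1/(T^2\rho)\},\\
N_1=N+\rho^{-2}(C_JC_J^\top)^{-1},\qquad N'=\big(N^{-1}+(R^2-1)N_1^{-1}\big)^{-1}\preceq N .
\end{gathered}
\]
Replace $N$ by $N'$, freeze $F$, and rebase. The resulting nodes are the children.

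\begin{lemma}\label{lem:step1}
In Step 1, a good node has a good child. We have $\Psi'\le\Psi$, and $\Psi'\le\Psi/2$ if $r=0$. The volumes of the children sum to at most $(5T)^r\big((\Psi/\Psi')^2M^{4r}\big)^{1/k}V$.
\end{lemma}
\begin{proof}
Let $j\in F$. Since $\rho\le U/R$, we have $1/U<T^2\|c_j\|_N/R$. In particular $\|c_j\|_N>T/U$, so (I3) gives $\|c_j\|_N\le T\omega_j$. By \eqref{eq:J},
\[
\|c_j\|_{N_1}\le\|c_j\|_N+\sqrt d/\rho\le T^3\|c_j\|_N .
\]
Together with $N'\preceq N_1/(R^2-1)$, this gives $\|c_j\|_{N'}+1/U\le3T^4\omega_j/R$. By (G2), the sum in \eqref{eq:safe}, taken with $N'$, is at most $3\kappa T^9/R\le1$. Lemmas~\ref{lem:freeze} and~\ref{lem:rebase} now give a good child.

Next we bound $\Psi'$. Take $J'$ from Lemma~\ref{lem:psi}(a) with $P'=P\setminus F$, so that $\Psi'\le|\det C_{J'}|\le\Psi$. For $S\subseteq P$ let $\vol(S)=\det(C_S^\top NC_S)^{1/2}$. Expanding into principal minors gives $\Theta(\rho)\le\sum_{S\subseteq J}\rho^{|S|}\vol(S)$.

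By Cramer's rule, each $|S|\times|S|$ minor of $C_{J'}^{-1}C_S$ is, up to sign, the determinant of $d$ columns of $C$ divided by $\det C_{J'}$. So it is at most $\Psi/\Psi'$ in absolute value. These minors are the coefficients of $\bigwedge_{j\in S}c_j$ in the basis of exterior products of columns of $C_{J'}$. The triangle inequality and Hadamard's inequality give
\[
\vol(S)\le\frac\Psi{\Psi'}\sum_{S'\subseteq J',\,|S'|=|S|}\ \prod_{j\in S'}\|c_j\|_N .
\]
There are at most $d^t$ sets $S\subseteq J$ of size $t$, and only $r$ members of $J'$ lie in $F$. Therefore
\[
\Theta(\rho)\le\frac\Psi{\Psi'}\prod_{j\in J'}\big(1+d\rho\|c_j\|_N\big)\le\frac\Psi{\Psi'}\Big(1+\frac d{T^2}\Big)^d(1+dU)^r\le2\,\frac\Psi{\Psi'}\,M^{2r}.
\]
Since $\Theta(\rho)\ge4$, we get $\Psi'\le\Psi/2$ when $r=0$. In all cases $\Theta(\rho)\le(\Theta(\rho)/2)^2\le(\Psi/\Psi')^2M^{4r}$.

Finally, let $\lambda_i$ be the eigenvalues of $\rho^2C_J^\top NC_J$. The eigenvalues of $N(N')^{-1}$ are
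\[
1+(R^2-1)\frac{\lambda_i}{1+\lambda_i}=\frac{1+R^2\lambda_i}{1+\lambda_i}.
\]
So passing to $N'$ multiplies the volume by $\Theta(R\rho)/\Theta(\rho)$, which is at most $\Theta(\rho)^{1/k}$ by \eqref{eq:scale}. Lemma~\ref{lem:rebase} completes the proof.
\end{proof}

\paragraph*{Step 2: Collect slack in every direction, or split the table.}
The node is now light. Let $\Y$ be the set of points $x\in\R^n$ of the box such that, for some key $a$,
\[
x_{\bar P}=f(a),\qquad Cx_P\in a+Q\Z^d,\qquad\dist(Hx,\K)\le\varepsilon/4,\qquad wx\le\theta .
\]
For each key this is a mixed IP with $d$ integer variables. At a good node, $\Y$ contains $(z_P,f(a))$ for the key of (G1). Indeed, this point has the same image as $z$ under $G$ and is within $\ell_1$-distance $2\tau U$ of $z$, so \eqref{eq:par} and \eqref{eq:E} apply.

If $\Y$ is empty, discard the node. Otherwise fix $x^0\in\Y$. For $x\in\Y$, let $\hat s(x)$ be the slack of $(x+x^0)/2$ on the pool. For a row vector $\alpha\ge0$ indexed by $P$, define
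\[
\flex(\alpha)=\max_{x\in\Y}\ \alpha\,\hat s(x).
\]
Proposition~\ref{prop:mip} computes this value and a maximizer with one call per key. We have $\hat s_j(x)\ge|x_j-x_j^0|/2$, and $|z_j-\rd{x^0_j}|\le2|z_j-x_j^0|$ because $z_j$ is an integer. So at a good node
\begin{equation}\label{eq:flex}
\sum_{j\in P}\alpha_j\,|z_j-\rd{x_j^0}|\le4\flex(\alpha).
\end{equation}

We now build a list of \emph{samples} $x^i\in\Y$ and vectors $e^i$ with $|e^i|\le\hat s(x^i)$. Put $v_i=Ce^i$ and $W=\sum_iv_iv_i^\top$, initially $0$. As long as $W\not\succeq T^6N^{-1}$, choose a rational row $\xi$ with
\[
\xi W\xi^\top<T^6(\|\xi\|_N^*)^2,\qquad\kappa\le\|\xi\|_N^*\le2\kappa .
\]
Let $\alpha_j=|\xi c_j|$ if this exceeds $1/U$, and $\alpha_j=0$ otherwise.

\smallskip\noindent\textbf{Case 1:} $\flex(\alpha)\le4\kappa T^3$. We \emph{split} the node. Partition $\A$ by the value of $\lfloor\xi a\rfloor$, and make one child for each part. In all children, replace $N$ by $N+\xi^\top\xi$ and $\tau$ by $\tau+1$. Wherever $\alpha_j>\omega_j$, set $\omega_j=\alpha_j$ and $y_j=\rd{x_j^0}$.

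Distances within a part grow by at most $1$. The norm of $c_j$ grows by at most $|\xi c_j|\le\max\{\alpha_j,1/U\}$, and it stays at most $(1+2\kappa)/\rho_0\le1$. So the invariants hold. At a good node, \eqref{eq:flex} shows that the weighted sum in (G2) grows by at most $16\kappa T^3\le\kappa T^4$. Hence one child is good. There are at most $5T\kappa$ children, each of volume $V(1+(\|\xi\|^*_N)^2)^{-1/2}\le V/\kappa$.

\smallskip\noindent\textbf{Case 2:} $\flex(\alpha)>4\kappa T^3$. Add a maximizer $x^i$ to the samples. Consider the vector with entries $\operatorname{sign}(\xi c_j)\hat s_j(x^i)$ where $\alpha_j>0$, and zero elsewhere. Scale it down until $\xi C$ takes the value $4\kappa T^3$ on it. Then round its entries towards zero to multiples of $1/(2\kappa n)$, which lowers this value by at most $1$. The result $e^i$ satisfies
\[
|e^i|\le\hat s(x^i),\qquad\xi v_i\ge3\kappa T^3,\qquad\|e^i\|_1\le4\kappa T^3U\le RU .
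\]

Before this update, $\xi(T^6N^{-1}+W)\xi^\top<8\kappa^2T^6\le(\xi v_i)^2$. By the matrix determinant lemma and the Cauchy--Schwarz inequality, the update at least doubles $\det(T^6N^{-1}+W)$. On the other hand $\|v_i\|_N\le RU$, so $T$ updates multiply this determinant by at most $(1+(RU)^2)^d\le M^{3D}<2^T$. Hence Case 2 occurs fewer than $T$ times. If the node is not split, we reach
\begin{equation}\label{eq:W}
W\succeq T^6N^{-1}.
\end{equation}

\paragraph*{Step 3: Collect slack for every minor character, or shrink the pool.}
Call a minor character $\xi$ \emph{served} if some sample $x^i$ has $\sum_{j\in F_\xi^+}\hat s_j(x^i)\ge\rho_0/(8T)$. As long as there is an unserved minor character $\xi$, let $\alpha$ be the indicator vector of $F_\xi$.

\smallskip\noindent\textbf{Case 1:} $\flex(\alpha)\le\rho_0/8$. Set $y_j=\rd{x_j^0}$ and $\omega_j=0$ for $j\in F_\xi$, and freeze $F_\xi$. Let $P'=P\setminus F_\xi$. If the row $\rd{\xi C_{P'}}$ lies outside the row space of $C_{P'}$, we also \emph{lift}:
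\begin{itemize}
\item append this row to $C_{P'}$, and increase $\tau$ by one;
\item give $(v,t)\in\R^d\times\R$ the squared norm $\|v\|_N^2+(M/U)^2(t-\xi v)^2$;
\item replace each key $a$ by the $Q$ keys $(a,t)$ with $t\in\Z$ and $0\le t-\xi a<Q$, all with assignment $f(a)$.
\end{itemize}
With or without a lift, rebase to obtain the children.

\smallskip\noindent\textbf{Case 2:} $\flex(\alpha)>\rho_0/8$. Add a maximizer to the samples and continue.

\begin{lemma}\label{lem:step3}
In Step 3, Case 2 occurs fewer than $T$ times. In Case 1, a good node has a good child, and the following hold.
\begin{enumerate}
\item[(a)] With a lift, $\Psi'\le\Psi/\sqrt M$, and the volumes of the children sum to at most $(5T)^r(U/M)V$.
\item[(b)] Without a lift, $\Psi'\le\Psi$, and $\Psi'\le\Psi/2$ if $r=0$. The volumes sum to at most $(5T)^rV$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose Case 2 occurs for $\xi_1,\dots,\xi_T$, in this order. For the sample added for $\xi_i$, the vector $\hat s$ has mass above $\rho_0/8$ on $F_{\xi_i}$, and mass below $\rho_0/(8T)$ on $F^+_{\xi_l}$ for each $l>i$. So some $j$ has $\tn{\xi_ic_j}>1/M$ and $\tn{\xi_lc_j}\le1/(TM)$ for all $l>i$. A $\{0,\pm1\}$-combination of the characters whose first nonzero coefficient has index $i$ is then nonzero on $c_j$. Thus the $T$ characters are dissociated in a group of order $|\Gamma|<2^T$, which is impossible.

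Now consider Case 1. At a good node, \eqref{eq:flex} gives $\sum_{j\in F_\xi}|z_j-y_j|\le\rho_0/2$. The node is light, so \eqref{eq:safe} holds, and freezing preserves goodness.

A lift preserves (I1), with $\Pi$ extended by a zero column. It increases the diameter of the keys by at most $QM/U\le1$. It increases the norm of a column in $P'$ by at most $1/U$, so (I3) holds. The vectors $(c_j,\rd{\xi c_j})$ for $j\in P$, together with $(0,1)$, have norm at most $1$ and span $\R^{d+1}$, so (I2) holds. Every residue modulo $Q$ occurs in the new coordinate, so (G1) is preserved. The volume is multiplied by $U/M$. Lemma~\ref{lem:rebase} now gives a good child and both volume bounds. The new row is within $1/M$ of $\xi C_{P'}$, so Lemma~\ref{lem:psi}(b) gives $\Psi'\le(d+1)\Psi/M\le\Psi/\sqrt M$.

Without a lift, Lemma~\ref{lem:psi}(a) gives $\iota\Psi'\le\Psi$. It remains to treat $r=0$ and $\iota=1$, that is, $\Lambda(C_{P'})=\Z^d$. As there was no lift, $\xi C_{P'}-\rd{\xi C_{P'}}=\xi'C_{P'}$ for some $\xi'$. Then $\xi-\xi'$ is integral, so $\xi'$ represents the same minor character. Hence $|\xi'c_j|>T^{-2}$ for some $j\in P$, whereas $\|\xi'C_{P'}\|_\infty\le1/M$. Write $c_j$ in a basis of $C_{P'}$ that attains $\Psi'$. Some coefficient exceeds $M/(dT^2)\ge2$ in absolute value. Exchanging that column for $c_j$ shows $\Psi\ge2\Psi'$.
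\end{proof}

\paragraph*{Step 4: Average the samples and round.}
Now \eqref{eq:W} holds, all minor characters are served, and there are at most $2T=Q/2$ samples. Pad the list with copies of $x^0$ to get $x^1,\dots,x^Q\in\Y$. Let $a^i$ be a key that witnesses $x^i\in\Y$, and write $Cx^i_P=a^i+Q\mu^i$. Let $\bar x$ and $\bar a$ be the averages of the $x^i$ and of the $a^i$. The point $\bar x$ is a convex combination of $x^0$ and the midpoints of $x^0$ with the samples, each midpoint having weight $2/Q$. By concavity,
\[
s(\bar x)_P\ \ge\ \frac2Q\sum_{\text{samples}}\hat s(x^i).
\]
With sums over the vectors from Step 2, define
\[
q=\frac1{4Q}\sum_i|e^i|,\qquad\lambda(v)=\sum_i(v_i^\top W^{-1}v)\,e^i\quad(v\in\R^d).
\]
Then $s(\bar x)_P\ge8q$ and $\|q\|_1\le RU$. The map $\lambda$ is linear, and $C\lambda(v)=v$. The squares of the coefficients $v_i^\top W^{-1}v$ sum to $v^\top W^{-1}v$, which is at most $\|v\|_N^2/T^6$ by \eqref{eq:W}. Therefore
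\begin{equation}\label{eq:lambda}
|\lambda(v)|\le q\qquad\text{whenever }\|v\|_N\le2T .
\end{equation}

For $i=1,\dots,Q$, let $p^i$ be the point equal to $\bar x_P+\lambda(a^i-\bar a)$ on $P$ and to $f(a^i)$ on $\bar P$. The average of these points is $\bar x$. So one of them, say $p=p^i$, has $wp\le\theta$. It has the following properties.
\begin{itemize}
\item $Cp_P=a^i+\sum_{l=1}^Q\mu^l$ is integral.
\item By (I1), $Gp=G\bar x$. By (I1), (I2) and \eqref{eq:lambda}, $\|p-\bar x\|_1\le RU+2\tau U$. Since $\dist(H\bar x,\K)\le\varepsilon/4$ by convexity, \eqref{eq:par} and \eqref{eq:E} give $\dist(Hp,\K)\le\varepsilon/2$.
\item By \eqref{eq:lambda}, $p$ lies in the box and $s(p)_P\ge s(\bar x)_P/2\ge4q$.
\item (R1) follows from \eqref{eq:lambda}, because $\|\beta c_j\|_N\le\beta/\rho_0\le1$.
\item (R2) holds, because every minor $\xi$ is served, and so $\sum_{j\in F^+_\xi}s_j(p)\ge\rho_0/(8TQ)\ge10\beta$.
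\end{itemize}
Apply Lemma~\ref{lem:round} to $p_P$, and complete the result by $f(a^i)$. This gives an integer point $\tilde x$ of the box with $w\tilde x\le\theta$. Since $G_P=\Pi C$, we have $G\tilde x=Gp$, and hence $\dist(H\tilde x,\K)\le\varepsilon/2+\varepsilon/4$. Output $\tilde x$ and stop. This output is valid whether or not the node is good.

\paragraph*{Running time.}
To keep the numbers short, we replace the matrix $N$ of each new node by a rational matrix between $(1-T^{-2})N$ and $N$; its length is bounded below. This preserves the invariants and goodness, and multiplies the volume by at most $1+1/T$.

\begin{lemma}\label{lem:total}
Every node satisfies \eqref{eq:regular}. The volumes of all nodes sum to at most $\varepsilon^{-m}M^{O(m)}$.
\end{lemma}
\begin{proof}
Consider a path from a root. By induction, assume \eqref{eq:regular} for all its nodes but the last. Each step increases $\tau$, so the path has at most $T$ steps.

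By Lemmas~\ref{lem:step1} and~\ref{lem:step3}, $\Psi$ never increases, and each lift divides it by at least $\sqrt M$. By \eqref{eq:root}, there are at most $4km$ lifts. Thus $d\le D$ throughout, and the dimension losses $r$ sum to at most $D$. Each step other than a split halves $\Psi$ or loses a dimension. So there are at most $2km\log M+D\le7km\log M$ such steps.

Along the path, the volume factors in the two lemmas and from rounding $N$ multiply to at most
\[
(\Psi_0^2M^{4D})^{1/k}\cdot(U/M)^D\cdot(5T)^D\cdot(1+1/T)^T\le M^{24m}\cdot M^{5m}\cdot M^{5m}\cdot3\le M^{35m}.
\]
If the path has $t$ splits, its last node therefore satisfies
\[
1\le V\le\kappa^{-t}V_0M^{35m}\le\kappa^{-t}M^{11km}.
\]
This gives $V<2^T$. Since $\kappa=T^k$, it also gives $T^t\le M^{11m}$. Each step increases $\tau$ by at most $2$, so $\tau\le1+2(11m+7km)\log M\le T/2$. This proves \eqref{eq:regular}.

Give each node with children the factor, at least $1$, by which we bounded their total volume in terms of its own. For a split this is $5T$, before rounding $N$. Along any path these factors multiply to at most $M^{35m}(5T)^t\le M^{57m}$. Divide the volume of each node by the product of the factors of its proper ancestors. The sum of these quotients does not increase from one level of the forest to the next. So each of the at most $T$ levels has total volume at most $Q^mV_0M^{57m}$.
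\end{proof}

The forest is finite. If $z$ exists, one root is good, and every good node has a good child or reaches Step 4. So the algorithm does not fail.

We next bound the bit lengths. When rebasing, choose the lattice basis so that $C_J$ is in Hermite normal form, for a basis $J$ satisfying \eqref{eq:J}. Then the entries of $C$ are at most $d\Psi_0$ in absolute value. Together with (I3) and $V<2^T$, this places the eigenvalues of $N$ between $2^{-\poly(T)}$ and $2^{\poly(T)}$. So the rounded $N$ needs only $\poly(T)$ bits. Translating all keys by a common vector of $Q\Z^d$ preserves the invariants and goodness. We may thus assume that one key lies in $[0,Q)^d$, and then all keys have $\poly(T)$ bits by (I2). In Step 2 the vectors $e^i$ lie on a fixed grid, so lengths do not accumulate from one iteration to the next. Hence all numbers have $\poly(|I|,T)$ bits.

A node solves $O(T|\A|)$ mixed IPs with at most $D$ integer variables each, where $D^{O(D)}\le M^{O(m)}$ by \eqref{eq:par}. It scans the at most $V$ characters $O(T)$ times, and it uses each of Lemmas~\ref{lem:freeze}, \ref{lem:rebase} and~\ref{lem:round} at most once. Intermediate states have volume at most $M^{O(m)}V$. So the node takes time $M^{O(m)}V\poly(|I|)$. By Lemma~\ref{lem:total}, the total time, including the bisection over $\theta$, is at most
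\[
\varepsilon^{-m}M^{cm}\poly(|I|)\le2^{O_k(m\log^2(2m))}\,(1/\varepsilon)^{(1+c/k)m}\poly(|I|)
\]
for an absolute constant $c$. Choosing $k\ge c/\eta$ proves Theorem~\ref{thm:main}.\qed

\section{Lower bounds -- Proof of Theorem~\ref{thm:lower}}

If $H$ and $b$ are integral and $\varepsilon\Delta<1$, an algorithm with the guarantee of Theorem~\ref{thm:main} decides feasibility exactly. Both parts follow from this observation and known results.

(i) Abboud, Bringmann, Hermelin and Shabtay~\cite{ABHS} proved the following under SETH. For every $\eta>0$ there is $\zeta>0$ such that Subset Sum with $n$ items and target $t$ cannot be solved in time $O(t^{1-\eta}2^{\zeta n})$. We use the digit encoding of Jansen and Rohwedder~\cite{JR}. Write the target and the items, which we may assume are at most $t$, with $m$ digits in base $B=\lceil(t+1)^{1/m}\rceil$. Use one equation per digit, binary variables for the items, and carry variables in $[0,n]$. The resulting IP has $\Delta\le B$. With $\varepsilon=1/(2B)$, the excluded running time would solve Subset Sum in time $t^{1-\eta}\poly(n,\log t)$. This contradicts the cited bound for $\eta/2$.

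(ii) Knop, Pilipczuk and Wrochna~\cite{KPW} proved the following under ETH. Feasibility of $Hx=b$, $x\in\Z^n_{\ge0}$, with $H\in\{0,1\}^{m\times n}$ and $n,\|b\|_\infty=O(m\log m)$, cannot be decided in time $2^{o(m\log m)}$. Adding the bounds $x_j\le\|b\|_\infty$ does not affect feasibility, and $\varepsilon=1/2$ makes the answer exact.\qed

\section{Conclusion}

An additive error of $\varepsilon\Delta$, with no loss in the objective, can be reached within the time bound that~\cite{JS} gives for exact IPs with entries of size $1/\varepsilon$. Under SETH, the exponent of $1/\varepsilon$ is optimal up to an arbitrarily small relative loss. The dependence on $m$ is not settled, as a gap remains between $m\log m$ and $m\log^2m$ in the exponent. In our proof the extra logarithm comes from the number of scales needed for \eqref{eq:scale}. We also leave open whether the $n$-fold schemes of~\cite{BCCJZ} admit a comparable improvement.

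\end{document}
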